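# Convergence of Interval Abstractions of Stochastic Systems: A Counterexample and a Short Proof of the Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval Markov decision processes (IMDPs) are widely used to bound the finite-horizon safety probability of a stochastic control system. Laurenti and Lahijanian state that, if the transition probabilities are Lipschitz continuous, this bound is sound and converges uniformly to the optimal value on uniform grids of a hyper-rectangle. This paper reduces both assertions to a one-line inequality. Under the original assumptions, we obtain short proofs of soundness in every dimension and of convergence, at the rate originally claimed, in dimension one. The remaining case cannot be proved, because it is false: in every dimension $n\ge2$, there is an admissible system that is safe with probability one from the origin, while every sufficiently fine uniform grid certifies probability zero. We restore convergence in all dimensions in two ways. The first assumes an almost-everywhere continuity property of the transition density and uses only Fatou's lemma. The second keeps the original assumptions and adds one constraint to the abstraction.

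**Index Terms.** Finite abstraction, interval Markov decision process, probabilistic safety, dynamic programming, stochastic systems.

## I. Introduction

A controller for a safety-critical stochastic system should come with a bound on its probability of failure. The least such probability solves a dynamic program (DP) over a continuous state space and can rarely be computed. A common remedy is to partition the space, enclose each transition probability between cells in an interval, and solve the resulting *interval Markov decision process* (IMDP) [2]–[4]. This raises a basic question: *does the IMDP bound approach the true value as the partition is refined?*

For Lipschitz transition *densities*, the answer is well understood. Abate et al. [5] prove convergence of Markov chain approximations by adding up one-step errors, and Tkachev and Abate [6] express such errors through distances between kernels. Error bounds for interval models appear in [7], [8]. Laurenti and Lahijanian [1, Theorem 4] assert convergence of IMDPs when only the transition *probabilities* are Lipschitz.

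More recently, Gracia and Lahijanian [9], [10] proved convergence for uncertain MDPs whose sets of feasible distributions shrink in Wasserstein diameter. The analysis in [9] covers temporal logic objectives and proceeds through five lemmas. It assumes finitely many actions, Lipschitz dynamics, and bounded densities. That work also shows that IMDPs built from reachable sets need not converge, whereas the theorem in [1] concerns IMDPs with the *tightest possible* intervals.

This paper revisits that theorem. We keep the backward induction of [5] and control each step by one number $\Delta$, the safe probability mass that the lower bounds of the intervals fail to account for. The condition $\Delta\to0$ is a total-variation analogue of the condition in [9]. Since the induction compares the two DPs on the abstract value function, which is already constant on cells, it needs no modulus of continuity and no approximation of value functions. It also shows where the statement in [1] must be corrected.

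Our contributions are:

- short proofs, under the assumptions of [1], of soundness in every dimension and of the whole of [1, Theorem 4] in dimension one;
- a counterexample to its convergence assertion in every dimension $n\ge2$; and
- short proofs of convergence in every dimension, either under an added continuity assumption on the density or with one added constraint in the abstraction.

Section II fixes the setting, and Section III gives the positive results. Section IV presents the counterexample. Section V gives the modified abstraction and compares the two repairs. Section VI concludes, and Section VII contains the proofs not given along the way.

## II. Probabilistic Safety and Interval Abstractions

Let $X\subseteq\mathbb R^n$ be a Borel state space and $U\subset\mathbb R^{n_u}$ a compact set of actions. We study the system

$$\mathbf x[k+1]=F(\mathbf x[k],\mathbf u[k],\mathbf v[k]),\tag{1}$$

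where $F$ is Borel measurable and the noise variables $\mathbf v[k]$ are i.i.d. Its kernel is $T(A\mid x,a)=P(F(x,a,\mathbf v[0])\in A)$. Distances and diameters refer to the maximum norm $|\cdot|$. The following assumption from [1] is in force throughout.

**Assumption 1.** There is a constant $L$ such that, for all Borel $A\subseteq X$, all $x,x'\in X$, and all $a,a'\in U$,

$$|T(A\mid x,a)-T(A\mid x',a')|\le L\,(|x-x'|+|a-a'|).$$

**Remark 1.** In [1], Lipschitz continuity is assumed for each set $A$, and a common constant is used in the proof. The two forms are equivalent. Indeed, Nikodým's theorem [11, IV.9.8] says that a family of finite signed measures that is bounded on each measurable set is uniformly bounded, and it applies to the difference quotients of $T$.

### A. Probabilistic Safety

Fix a Borel safe set $X_{\mathrm s}\subset X$, its complement $X_{\mathrm u}$, and a horizon $H\in\mathbb N$. A policy $\pi$ may be randomized and history dependent. We write $P_{\mathrm s}(x\mid\pi)$ for the probability that $\mathbf x[0],\dots,\mathbf x[H]$ all lie in $X_{\mathrm s}$ when $\mathbf x[0]=x$.

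For Borel $g:X\to[0,1]$, define

$$(\mathcal Bg)(x)=\begin{cases}\displaystyle\inf_{a\in U}\int g(y)\,T(dy\mid x,a)&\text{if }x\in X_{\mathrm s},\\[1mm] 1&\text{if }x\in X_{\mathrm u}.\end{cases}$$

The integral equals $\int_0^1T(\{g>s\}\mid x,a)\,ds$, so it is $L$-Lipschitz in $(x,a)$, and $\mathcal Bg$ is Borel. The exact DP is

$$V_H^*=\mathbf 1_{X_{\mathrm u}},\qquad V_k^*=\mathcal BV_{k+1}^*.\tag{2}$$

Its value $V_0^*$ is the least probability of failure (see Proposition 1).

### B. Interval Abstraction

Partition $X_{\mathrm s}$ into nonempty Borel cells $X_1,\dots,X_N$, and let $\delta$ be their largest diameter. Put $X_{N+1}=X_{\mathrm u}$ and $p_j(x,a)=T(X_j\mid x,a)$. For $i\le N$, let $T_a^i$ be the set of probability vectors $t\in[0,1]^{N+1}$ such that

$$\inf_{x\in X_i}p_j(x,a)\le t_j\le\sup_{x\in X_i}p_j(x,a)\qquad\text{for all }j.$$

The IMDP value function $\bar\gamma_k^*$ takes a constant value $\bar\gamma^*_{k,i}$ on each cell $X_i$ and equals $1$ on $X_{\mathrm u}$. For $i\le N$, it is given by

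$$\bar\gamma^*_{H,i}=0,\qquad \bar\gamma^*_{k,i}=\min_{a\in U}\,\max_{t\in T_a^i}\,\sum_{j=1}^{N+1}\bar\gamma^*_{k+1,j}\,t_j.\tag{3}$$

The minimum is attained because the inner maximum is continuous in $a$: it is the value of a feasible, bounded linear program in which $a$ enters continuously and only through the right-hand side.

Theorem 4 of [1] makes two assertions under Assumption 1.

- **(S)** For every partition, $\bar\gamma_0^*\ge V_0^*$ on $X$.
- **(C)** If $X_{\mathrm s}$ is a bounded hyper-rectangle with a uniform grid, then $\bar\gamma_0^*\to V_0^*$ uniformly as $N\to\infty$, that is, as $\delta\to0$.

The proof in [1] also claims the error bound $HL\delta$.

## III. Soundness and Convergence

In (3), the bound for each target cell may come from a different point of the source cell. We measure the effect of this freedom by

$$\Delta=\sup\ \sum_{j=1}^{N}\big(p_j(x,a)-p_j(\xi_j,a)\big)\ \in[0,1],\tag{4}$$

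where the supremum is over all $a\in U$ and all points $x,\xi_1,\dots,\xi_N$ that lie in a common safe cell.

**Theorem 1.** *Under Assumption 1, for every partition and every $k\in\{0,\dots,H\}$,*

$$0\le\bar\gamma_k^*-V_k^*\le(H-k)\,\Delta\qquad\text{on }X.$$

*In particular, (S) holds in every dimension.*

*Proof.* Let $k<H$ and $g_j=\bar\gamma^*_{k+1,j}\in[0,1]$, so that $g_{N+1}=1$. Fix $i\le N$, $x\in X_i$, and $a\in U$. The vector $p=p(x,a)$ belongs to $T_a^i$, and $g\cdot p=\int\bar\gamma^*_{k+1}(y)\,T(dy\mid x,a)$. For every $t\in T_a^i$,

$$g\cdot t-g\cdot p=\sum_{j=1}^N(1-g_j)(p_j-t_j)\le\sum_{j=1}^N(p_j-t_j)^+\le\Delta.\tag{5}$$

The equality holds because $t$ and $p$ both sum to one. The last step holds because $t_j$ and $p_j$ are both at least $\inf_{X_i}p_j(\cdot,a)$. Maximizing over $t$ and minimizing over $a$ gives

$$\mathcal B\bar\gamma^*_{k+1}\le\bar\gamma^*_k\le\mathcal B\bar\gamma^*_{k+1}+\Delta,$$

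which also holds trivially on $X_{\mathrm u}$. Since $0\le h-h'\le c$ implies $0\le\mathcal Bh-\mathcal Bh'\le c$ for any constant $c$, backward induction from $\bar\gamma_H^*=V_H^*$ finishes the proof. ∎

Convergence therefore follows once $\Delta\to0$. On the line this is automatic. In higher dimensions we use the following condition.

**Assumption 2.** The closure $K$ of $X_{\mathrm s}$ is a compact subset of $X$. There is a measure $\mu$ on $X_{\mathrm s}$ such that, for every $z=(x,a)\in K\times U$:

1. the restriction of $T(\cdot\mid z)$ to $X_{\mathrm s}$ has a Borel density $f(\cdot\mid z)\ge0$ with respect to $\mu$;
2. for $\mu$-almost every $y$, the map $f(y\mid\cdot)$ is continuous at $z$.

The exceptional null set may depend on $z$.

**Theorem 2.** *Suppose that Assumption 1 holds.*

*(a) If $n=1$, then $\Delta\le L\delta$. Hence $0\le\bar\gamma_0^*-V_0^*\le HL\delta$ on $X$.*

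*(b) If $n$ is arbitrary and Assumption 2 also holds, then $\Delta\to0$ along every sequence of partitions with $\delta\to0$. Hence $\bar\gamma_0^*\to V_0^*$ uniformly on $X$.*

The proof is in Section VII-A. Part (a) is a summation by parts, and part (b) is Fatou's lemma. Neither requires a rectangular safe set or a uniform grid.

**Remark 2.** Let $X=\mathbb R^n$, let $X_{\mathrm s}$ be bounded, and let $F(x,a,v)=\bar F(x,a)+v$ with $\bar F$ continuous. If the noise has a density $q$ that is continuous Lebesgue-almost everywhere, then Assumption 2 holds with $f(y\mid z)=q(y-\bar F(z))$. This covers nondegenerate Gaussian noise and uniform noise on a box.

**Remark 3.** If $|f(y\mid x,a)-f(y\mid x',a)|\le\ell(y)\,|x-x'|$, then the $j$-th term of (4) is at most $\delta\int_{X_j}\ell\,d\mu$. Theorem 1 then bounds the error by $H\delta\int_{X_{\mathrm s}}\ell\,d\mu$, the familiar rate for Lipschitz densities [4], [5].

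### A. Control Synthesis

Let $\bar\pi$ be the policy that, at time $k$ in the safe cell $X_i$, applies a minimizing action of (3). The error bound carries over to this policy.

**Proposition 1.** *Under Assumption 1, $\sup_\pi P_{\mathrm s}(x\mid\pi)=1-V_0^*(x)$ for every $x\in X$, and deterministic Markov policies give the same supremum. Moreover,*

$$P_{\mathrm s}(x\mid\bar\pi)\ge1-\bar\gamma_0^*(x)\ge\sup_\pi P_{\mathrm s}(x\mid\pi)-H\Delta.$$

The first sentence is classical [12], [13] and appears as Theorem 1 and Corollary 1 in [1]. For completeness, Section VII-B derives both sentences by the standard verification argument.

## IV. A Counterexample in Dimension Two and Higher

The proof of (C) in [1] bounds a weighted sum of the differences $t_j-p_j$ by the largest $|t_j-p_j|$. This step relies on the inequality $\sum_j\min_{X_j}V^*_{k+1}\le1$. However, the unsafe cell alone contributes $1$ to this sum, and the total can grow in proportion to $N$. We now show that no other argument can close this gap when $n\ge2$.

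Let $X=[0,4]^n$, $X_{\mathrm s}=[0,3]^n$, and $H=2$. There is a single action, which we omit from the notation. Put

$$G=[0,1]^n,\qquad e=(2,0,\dots,0),\qquad\rho(x)=\min\{x_1,x_2\}.$$

Let $\psi(s)=|\sin(\ln s)|$ for $s>0$, and $\psi(0)=0$. To each state $x$, attach the *window*

$$W(x)=\{w\in G:\ |w_l-\psi(x_l)|\le24\rho(x)\ \text{ for }l=1,2\}.$$

The noise $(w,\theta)$ is uniform on $G\times[0,1]$, and the dynamics are

$$F(x,(w,\theta))=\begin{cases}(4,\dots,4)&\text{if }\theta<x_1-1,\\ w+\mathbf 1_{W(x)}(w)\,e&\text{otherwise.}\end{cases}\tag{6}$$

**Theorem 3.** *For every $n\ge2$, System (6) satisfies Assumption 1 with $L=289$. On the uniform grid with $m^n$ cells, for every $m\ge4$,*

$$V_0^*(0)=0\qquad\text{and}\qquad\bar\gamma_0^*(0)=1.$$

*Thus (C) is false in every dimension $n\ge2$, even for pointwise convergence.*

The proof is in Section VII-C. Intuitively, a state near the origin jumps to a uniform point of the harmless cube $G$. Only the mass in a small window is diverted to $G+e$, where failure is certain at the next step. As $x$ ranges over the corner cell, however, the window sweeps all of $G$. The IMDP may place the window separately for each target cell, and so it diverts all of the mass.

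The construction adapts the textbook "typewriter" sequence, which converges in $L^1$ but at no point. Two dimensions are enough to make it Lipschitz: the window moves at speed $O(1/\rho)$, but its perimeter is $O(\rho)$.

**Remark 4.** The synthesized policy can also remain suboptimal. Add a second action that sends $x$ to $(4,\dots,4)$ with probability $\max\{1/2,\min\{1,x_1-1\}\}$, and to the origin otherwise. Assumption 1 still holds, and $V_1^*$ is still $1$ on $G+e$. On the corner cell, $\bar\gamma_1^*=0$. At time $0$ in that cell, (3) therefore assigns the value $1/2$ to the new action and, by the proof of Theorem 3, the value $1$ to the old one. Hence $P_{\mathrm s}(0\mid\bar\pi)=1/2$ for every $m\ge4$, although the optimum is $1$.

## V. Stronger Assumption vs. Tighter Abstraction

Theorem 2(b) repairs (C) by restricting the system. One can instead tighten the abstraction with an $\ell^1$ constraint, a standard device in robust dynamic programming [14].

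**Corollary 1.** *Suppose that Assumption 1 holds and that each safe cell $X_i$ is a bounded hyper-rectangle with center $c_i$. Let $\tilde\gamma_k^*$ solve (3) with the constraint*

$$\|t-p(c_i,a)\|_1\le L\delta\tag{7}$$

*added to $T_a^i$. Then $0\le\tilde\gamma_0^*-V_0^*\le HL\delta$ on $X$, in every dimension.*

*Proof.* Let $x\in X_i$ and $p=p(x,a)$. Apply Assumption 1 to the union of the cells with $p_j>p_j(c_i,a)$. This gives $\|p-p(c_i,a)\|_1\le2L|x-c_i|\le L\delta$, so $p$ remains feasible. By the triangle inequality, every feasible $t$ satisfies $\sum_{j}(p_j-t_j)^+=\tfrac12\|p-t\|_1\le L\delta$. Thus (5), and with it the proof of Theorem 1, holds with $L\delta$ in place of $\Delta$. ∎

The two repairs have different costs.

- **Assumptions:** Corollary 1 covers every system and grid in (C), but it needs a known constant $L$. Theorem 2(b) needs no such knowledge, but it requires Assumption 2.
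- **Computation:** Theorem 2(b) applies to the unmodified algorithm. With (7), the inner problem is still a linear program, but the model is no longer an IMDP.

Table I summarizes the results.

| Abstraction | Dimension | Assumptions | Sound | Uniform error |
|---|---|---|---|---|
| IMDP | $n=1$ | 1 | yes | at most $HL\delta$ |
| IMDP | $n\ge2$ | 1 | yes | can equal $1$ on all fine grids |
| IMDP | any | 1 and 2 | yes | tends to $0$ with $\delta$ |
| IMDP with (7), rectangular cells | any | 1 | yes | at most $HL\delta$ |

*Table I. Guarantees for finite-horizon safety.*

## VI. Conclusion and Future Directions

Soundness and convergence of IMDP abstractions both follow from comparing feasible distributions with the true one, as in (5). Lipschitz transition probabilities give convergence in dimension one, but not in any higher dimension. There, convergence is restored by Assumption 2 or by constraint (7).

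Two questions remain. Assumption 2 is only a sufficient condition, and it would be useful to describe exactly the kernels for which tight intervals converge. Also, our bounds grow with $H$, so an infinite horizon calls for a separate argument.

## VII. Proofs

### A. Proof of Theorem 2

By Theorem 1, only the assertions about $\Delta$ need proof.

*(a)* Fix $a,x,\xi_1,\dots,\xi_N$ as in (4), and set $\xi_{N+1}=x$. The sum in (4) then equals $1-\sum_{j=1}^{N+1}T(X_j\mid\xi_j,a)$. Relabel the $N+1$ pairs $(X_j,\xi_j)$ so that $\xi_1\le\dots\le\xi_{N+1}$, and put $A_j=X_1\cup\dots\cup X_j$. Since $A_{N+1}=X$, summation by parts gives

$$\begin{aligned}1-\sum_{j=1}^{N+1}T(X_j\mid\xi_j,a)&=\sum_{j=1}^{N}\big(T(A_j\mid\xi_{j+1},a)-T(A_j\mid\xi_j,a)\big)\\&\le L\sum_{j=1}^N(\xi_{j+1}-\xi_j)\le L\delta.\end{aligned}$$

*(b)* Take partitions with $\delta_m\to0$. For the $m$-th partition, choose $a^m,x^m,\xi_j^m$ whose sum in (4) is within $1/m$ of $\Delta_m$. Define $f_m(y)=f(y\mid\xi_j^m,a^m)$ for $y$ in the $j$-th safe cell. Then

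$$\Delta_m\le\frac1m+T(X_{\mathrm s}\mid x^m,a^m)-\int_{X_{\mathrm s}}f_m\,d\mu.\tag{8}$$

By compactness, pass to a subsequence along which $\Delta_m$ tends to its upper limit and $(x^m,a^m)\to z\in K\times U$. Since $|\xi_j^m-x^m|\le\delta_m$ for all $j$, Assumption 2 gives $f_m\to f(\cdot\mid z)$ $\mu$-almost everywhere. Fatou's lemma and Assumption 1 yield

$$\liminf_m\int_{X_{\mathrm s}}f_m\,d\mu\ge T(X_{\mathrm s}\mid z)=\lim_mT(X_{\mathrm s}\mid x^m,a^m).$$

By (8), $\limsup_m\Delta_m\le0$. ∎

### B. Proof of Proposition 1

Let $\tau$ be the first time the state lies in $X_{\mathrm u}$. Let $g_0,\dots,g_H:X\to[0,1]$ be Borel functions equal to $1$ on $X_{\mathrm u}$, with $g_H=\mathbf 1_{X_{\mathrm u}}$. Define

$$r_k(y,a)=\int g_{k+1}(y')\,T(dy'\mid y,a)-g_k(y).$$

The process $g_k(\mathbf x[\min\{k,\tau\}])$ starts at $g_0(x)$, ends at $\mathbf 1_{\{\tau\le H\}}$, and is constant from time $\tau$ on. Summing its expected increments gives, for every policy $\pi$,

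$$1-P_{\mathrm s}(x\mid\pi)=g_0(x)+\sum_{k=0}^{H-1}\mathbb E\big[\mathbf 1_{\{\tau>k\}}\,r_k(\mathbf x[k],\mathbf u[k])\big].\tag{9}$$

First take $g_k=V_k^*$. Then $\inf_ar_k(y,a)=0$ for $y\in X_{\mathrm s}$, so (9) gives $P_{\mathrm s}(x\mid\pi)\le1-V_0^*(x)$ for every $\pi$. Given $\varepsilon>0$, let $\pi_k(y)$ be the first term $a$ of a fixed dense sequence in $U$ with $r_k(y,a)<\varepsilon$. Such a term exists by continuity in $a$, and this defines a Borel deterministic Markov policy. By (9), its safety probability is at least $1-V_0^*(x)-H\varepsilon$.

Now take $g_k=\bar\gamma_k^*$. Since $p(y,a)\in T_a^i$ for $y\in X_i$, we have $r_k(y,\bar\pi_k(y))\le0$ on $X_{\mathrm s}$. Hence (9) gives $P_{\mathrm s}(x\mid\bar\pi)\ge1-\bar\gamma_0^*(x)$. The remaining inequality is Theorem 1. ∎

### C. Proof of Theorem 3

*Step 1: Assumption 1 holds.* Let $d=|x-x'|$. Driving both states with the same noise shows that, for every Borel $A$,

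$$|T(A\mid x)-T(A\mid x')|\le d+\operatorname{vol}\big(W(x)\,\triangle\,W(x')\big).$$

By symmetry, assume that $\rho:=\rho(x)\le\rho(x')$, and note that $\rho(x')\le\rho+d$. Let $W'\subseteq G$ be the window with the center of $W(x')$ and half-width $24\rho$. Then $W'\subseteq W(x')$, and the difference lies in four slabs of $G$ of thickness at most $24d$. Its volume is therefore at most $96d$.

If $\rho=0$, both $W(x)$ and $W'$ are null sets. If $\rho>0$, then $\psi$ is $(1/\rho)$-Lipschitz on $[\rho,\infty)$, which contains $x_1,x_2,x_1',x_2'$. The centers of $W(x)$ and $W'$ thus differ by at most $d/\rho$ in each of their two coordinates. Shifting a square of side $48\rho$ by at most $d/\rho$ along an axis produces a symmetric difference of area at most $96d$. In both cases, $\operatorname{vol}(W(x)\triangle W')\le192d$. Hence Assumption 1 holds with $L=1+96+192=289$.

*Step 2: The true value.* By (6), $V_1^*=0$ on $G$ and $V_1^*=1$ on $G+e$. Since $W(0)$ is a null set, $T(G\mid0)=1$. Hence $V_0^*(0)=0$.

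*Step 3: The window sweeps $G$.* Let $\delta=3/m<1$, and let $X_1$ be the cell containing the origin. However shared faces are assigned, $[0,\delta)^n\subseteq X_1\subseteq[0,\delta]^n$. We claim that every nonempty $D\subseteq G$ of diameter at most $\delta$ lies in $W(\xi)$ for some $\xi\in X_1$.

Pick $y\in D$. Since $\ln24>\pi$, the function $\psi$ maps $[\delta/24,\delta)$ onto $[0,1]$. Choose $s_1,s_2$ in this interval with $\psi(s_l)=y_l$, and put $\xi=(s_1,s_2,0,\dots,0)\in X_1$. The window $W(\xi)$ has center $(y_1,y_2)$ and half-width $24\rho(\xi)\ge\delta$, so it contains $D$.

*Step 4: The abstract value.* Let $\nu$ be the uniform distribution on $G+e$. We show that, for each $j$, some $\xi\in X_1$ satisfies $T(X_j\mid\xi)=\nu(X_j)$. For $\xi\in X_1$, the first case of (6) never occurs, so

$$T(X_j\mid\xi)=\operatorname{vol}\big((X_j\cap G)\setminus W(\xi)\big)+\operatorname{vol}\big((X_j-e)\cap W(\xi)\big).$$

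The cubes $G$ and $G+e$ lie in $X_{\mathrm s}$ at distance $1>\delta$ from each other, so no cell meets both. There are three cases.

- If $X_j$ meets $G$, apply Step 3 to $D=X_j\cap G$. Then $T(X_j\mid\xi)=0=\nu(X_j)$.
- If $X_j$ meets $G+e$, apply Step 3 to $D=(X_j-e)\cap G$. Then $T(X_j\mid\xi)=\operatorname{vol}(D)=\nu(X_j)$.
- If $X_j$ meets neither, as is the case for $X_{\mathrm u}$, both quantities vanish for every $\xi\in X_1$.

The probability vector $t=(\nu(X_j))_j$ therefore satisfies all the interval constraints of the cell $X_1$. Every cell with $t_j>0$ meets $G+e$, so $\bar\gamma^*_{1,j}=1$ by Step 2 and Theorem 1. Substituting $t$ in (3) gives $\bar\gamma_0^*(0)=1$. ∎
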